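# THE LEGENDRE-FENCHEL CONJUGATE OF THE PRODUCT OF ANY NUMBER OF POSITIVE-DEFINITE QUADRATIC FORMS, WITHOUT CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao expressed the Legendre-Fenchel conjugate of a convex product of two positive-definite quadratic forms through one scalar parameter. Later work either removed convexity for two factors, or kept it and admitted more factors. We treat a product of any number $m$ of positive-definite forms on $R^n$, convex or not. Suppose that the condition numbers of the matrices do not exceed an integer $\kappa\ge2$. We express the conjugate at a given point by optimizing $2^{O(\kappa\log^2\kappa)}$ explicitly constructed power series, each in at most $4\kappa+1$ parameters. Neither bound depends on $m$ or $n$. For rational data of bit length $N$, this gives the conjugate with relative error $2^{-L}$ in deterministic time $2^{O(\kappa\log^2\kappa)}L^{O(\kappa)}N^{O(1)}$, which is polynomial for every fixed $\kappa$. Under the Exponential Time Hypothesis, the degree of this polynomial has the optimal order in $\kappa$, and the first factor cannot be replaced by $2^{o(\kappa)}$. With no bound on $\kappa$, the problem is NP-hard.

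**Key words.** Legendre-Fenchel conjugate, quadratic form, condition number, global optimization, computational complexity

**AMS subject classifications.** 15A63, 90C26, 90C60, 68Q17.

## 1. Introduction.

The conjugate of $f:R^n\to R$ is the function
$$f^*(x)=\sup_{y\in R^n}\,\big(x^Ty-f(y)\big).$$
For the quadratic form $q_A(y)=\frac12y^TAy$ with $A$ positive definite, it equals $q_{A^{-1}}$. No comparable rule is available for a product
$$f(y)=q_{A_1}(y)\cdots q_{A_m}(y),\qquad A_1,\dots,A_m\succ0. \tag{1.1}$$
The case $m=2$ is Question 11 of Hiriart-Urruty [3]. Zhao [14, Theorem 3.6] proved that if $f=q_Aq_B$ is convex and $x\neq0$, then
$$f^*(x)=3\alpha^{1/3}\left(\frac{x^T(A+\alpha B)^{-1}x}{4}\right)^{2/3}, \tag{1.2}$$
where $\alpha$ is any positive root of a univariate equation. The strength of this result is that a supremum over $n$ variables becomes a problem in one variable.

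Two extensions followed. Xia [12] dispensed with convexity for $m=2$. Zhao [15] treated convex products of $m$ forms, for which the single equation becomes a system whose size grows with $m$. Sufficient conditions for convexity were given in [14, 15] and by Lin and Sinnamon [7], whose condition is also necessary when $m=2$. These conditions require the matrices to be close to proportional. For nonconvex products of many forms, the cited results leave the following question: *Can the conjugate still be reduced to a few parameters, and can it be evaluated efficiently?*

We show that the answer is governed by a bound $\kappa\ge2$ on the condition numbers of the $A_i$, and that convexity is not needed.

- For integer $\kappa$, the conjugate is given by $2^{O(\kappa\log^2\kappa)}$ power series in at most $4\kappa+1$ parameters, whatever $m$ and $n$ are (Theorem 3.4).
- For every fixed $\kappa$ and rational data, the conjugate can be evaluated in time polynomial in the input length and the number of required digits (Theorem 4.1).
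- For unrestricted $\kappa$ the evaluation is NP-hard. Under the Exponential Time Hypothesis, the best degree of a polynomial running time for fixed $\kappa$ is $\Theta(\kappa)$ (Theorems 5.1 and 5.3).

To our knowledge these statements are new. Yuan and Parrilo [13] obtained hardness and approximation results for a different problem, that of maximizing a product of forms on a sphere.

Several of our tools are borrowed. Enumeration in a small eigenspace was used by Vavasis [11] and by Arora, Barak and Steurer [1]. Lemma 3.3 is a quantitative Lyapunov-Schmidt reduction. Lee et al. [5] combined Taylor truncation with Renegar's algorithm [10] to maximize kernel density estimates. The particular difficulty of (1.1) is that the directions of negative curvature move with the point. Lemmas 3.1 and 3.2 overcome this by locating all global optimizers with a search whose size depends on $\kappa$ alone.

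Section 2 reduces the conjugate to a minimization over a hyperplane and relates this to (1.2). Section 3 derives the main expression, and Section 4 turns it into an algorithm. Section 5 contains the lower bounds.

**Notation:** $\kappa(A)=\lambda_{\max}(A)/\lambda_{\min}(A)$. The Euclidean norm on $R^n$ or $C^n$ is $|\cdot|$, and $\|\cdot\|$ is the operator norm. Transposition never includes complex conjugation. The homogeneous part of degree $k$ of a power series $P$ is $[P]_k$. The function $f$ is always (1.1). Constants in $O(\cdot)$ are absolute unless stated otherwise.

## 2. Reduction to a hyperplane.

Since $f^*(0)=0$, we fix $x\ne0$ and put
$$\mathcal H=\{y:x^Ty=1\},\qquad F(y)=\frac1m\sum_{i=1}^m\log (y^TA_iy),\qquad \mu=\min_{\mathcal H}F .$$
The minimum exists by coercivity, and $f=2^{-m}e^{mF}$. By a *minimizer* we mean a global minimizer of $F$ on $\mathcal H$.

**Lemma 2.1.** *For every $x\neq0$,*
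$$f^*(x)=\frac{2m-1}{2m}\Big(2m\min_{\mathcal H}f\Big)^{-1/(2m-1)}. \tag{2.1}$$

*Proof.* Points with $x^Ty\le0$ give nonpositive values in the supremum. Every other point is $\lambda y$ with $\lambda>0$ and $y\in\mathcal H$. The maximum of $\lambda-\lambda^{2m}f(y)$ over $\lambda>0$ is $\frac{2m-1}{2m}(2mf(y))^{-1/(2m-1)}$. □

Thus $\log f^*(x)+\frac{m}{2m-1}\mu$ depends only on $m$. Approximating $f^*(x)$ in relative error is therefore equivalent to approximating $\mu$ in absolute error.

We next record the direct extension of (1.2). Its proof is a standard exchange of minima in the arithmetic-geometric mean inequality; see [9, Corollary 4.2(i)] for the same device on a sphere. For $\alpha\in(0,\infty)^m$ write
$$A(\alpha)=\sum_i\alpha_iA_i,\qquad y(\alpha)=\frac{A(\alpha)^{-1}x}{x^TA(\alpha)^{-1}x}.$$

**Proposition 2.2.** *For every $x\ne0$,*
$$f^*(x)=(2m-1)\max_{\alpha>0}\,(\alpha_1\cdots\alpha_m)^{\frac1{2m-1}}\left(\frac{x^TA(\alpha)^{-1}x}{2m}\right)^{\frac m{2m-1}}. \tag{2.2}$$
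*At every maximizing $\alpha$, the numbers $\alpha_i\,y(\alpha)^TA_iy(\alpha)$ are all equal. If $f$ is convex, every $\alpha>0$ with this property is maximizing.*

*Proof.* For $y\neq0$ we have
$$e^{F(y)}\le \frac{y^TA(\alpha)y}{m(\alpha_1\cdots\alpha_m)^{1/m}}, \tag{2.3}$$
with equality exactly when the numbers $\alpha_iy^TA_iy$ are equal. On $\mathcal H$, the numerator has its minimum $1/(x^TA(\alpha)^{-1}x)$ at $y(\alpha)$. Minimizing jointly over $y$ and $\alpha$ gives
$$e^{-\mu}=\max_{\alpha>0}\ m(\alpha_1\cdots\alpha_m)^{1/m}\,x^TA(\alpha)^{-1}x,$$
and (2.1) gives (2.2).

For a maximizing $\alpha$, the right side of (2.3) at $y(\alpha)$ is $e^\mu$, so equality holds there. Conversely, equality at $y(\alpha)$ makes $\nabla f(y(\alpha))$ a multiple of $A(\alpha)y(\alpha)$, hence of $x$. If $f$ is convex, $y(\alpha)$ is then a minimizer, and $\alpha$ is maximizing. □

**Remark 2.3.** For $m=2$ and convex $f$, this is Zhao's theorem. Without convexity an arbitrary root no longer suffices. Take $A=\mathrm{diag}(1,9)$, $B=\mathrm{diag}(9,1)$ and $x=(1,1)^T$. Then $\alpha=1$ is a root, but $\sqrt\alpha\,x^T(A+\alpha B)^{-1}x$ equals $1/5$ there and $100/481>1/5$ at $\alpha=4$. In general, (2.2) is a global optimization problem in $m-1$ independent parameters. We now remove this dependence on $m$.

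## 3. Expression of the conjugate by few parameters.

Let $\kappa\ge2$ be an integer with $\kappa(A_i)\le\kappa$ for all $i$. Multiplying one $A_i$ by $c>0$ adds $\frac1m\log c$ to $\mu$, and multiplying $x$ by $c$ adds $-2\log c$. So we may assume that
$$I\preceq A_i\preceq\kappa I\quad(i=1,\dots,m),\qquad \tfrac12\le|x|\le1. \tag{3.1}$$
Then $|y|\ge1$ on $\mathcal H$. Put $\hat x=x/|x|^2$. Every minimizer $z$ satisfies $|z|^2\le e^{F(z)}\le e^{F(\hat x)}\le4\kappa$, whence
$$|z-\hat x|\le|z|\le2\kappa. \tag{3.2}$$

Let $\mathcal B=\{y\in\mathcal H:|y|\le4\kappa\}$, and let $\Pi$ be the orthogonal projector onto $x^\perp$. We use the constants
$$\Lambda=4\lceil\log_2(17\kappa^3)\rceil,\qquad K=(30\kappa)^3,\qquad \delta=\frac1{16K^4},$$
and we let $\sigma$ be the largest power of $2$ with $\sigma^2\le1/(72\Lambda\kappa)$.

For $y\in\mathcal B$ and $0\le\theta\le\kappa^2$, define
$$t_i=\frac1{y^TA_iy+\theta},\qquad \bar t=\frac1m\sum_it_i,\qquad a_i=t_i\Pi A_iy,$$
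$$g=\frac1m\sum_ia_i,\qquad S=\frac1{\kappa\bar t\,m}\sum_ia_ia_i^T,\qquad y^+=y-\frac{g}{\kappa\bar t}. \tag{3.3}$$
Since $A_i^2\preceq\kappa A_i$, we have
$$\frac1{17\kappa^3}\le t_i\le1,\qquad |a_i|^2\le\kappa t_i,\qquad S\succeq0,\qquad \operatorname{tr}S\le1. \tag{3.4}$$

The first lemma says that the step from $y$ to $y^+$ approaches a global minimizer unless $S$ is large in the direction of that minimizer.

**Lemma 3.1.** *Assume (3.1). Let $z$ be a minimizer, $y\in\mathcal B$, $0<\theta\le\kappa^2$ and $h=z-y$. If $|h|^2\ge2\theta$, then*
$$|z-y^+|^2\le|h|^2-\frac\theta{2\kappa}+4\Lambda\,h^TSh. \tag{3.5}$$

*Proof.* For $v\in x^\perp$,
$$t_i(y+v)^TA_i(y+v)=1+2a_i^Tv+t_i(v^TA_iv-\theta). \tag{3.6}$$
Put $c=\frac1m\sum_i\log t_i$. Taking $v=-g/(\kappa\bar t)$ and using $\log(1+s)\le s$, we get
$$F(y^+)+c\le2g^Tv+\kappa\bar t|v|^2=-\frac{|g|^2}{\kappa\bar t}. \tag{3.7}$$

Now put $X_i=t_iz^TA_iz$, $\beta_i=2a_i^Th$ and $\gamma_i=t_i\theta\in[0,1]$. By (3.6) with $v=h$, we have $X_i\ge1+\beta_i+\gamma_i$. We claim that
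$$\log X_i\ge\beta_i+\tfrac12\gamma_i-\Lambda\beta_i^2. \tag{3.8}$$
We omit the index $i$ in checking this.

*Case 1: $\beta<-1/2$.* By (3.4), $X\ge1/(17\kappa^3)$, so $\log X\ge-\Lambda/4\ge-\Lambda\beta^2$. Also $\beta+\gamma/2<0$, and (3.8) follows.

*Case 2: $\beta\ge-1/2$.* We use $\log(1+s)\ge s-s^2$ for $s\ge-1/2$, together with
$$\frac{\beta\gamma}{1+\gamma}\le\beta^2+\frac{\gamma^2}{4(1+\gamma)^2}\le\beta^2+\frac\gamma{16}.$$
These give
$$\log X\ge\log(1+\gamma)+\log\Big(1+\frac\beta{1+\gamma}\Big)\ge\gamma\log2+\beta-\frac\gamma{16}-2\beta^2,$$
which implies (3.8).

Averaging (3.8) over $i$ yields
$$F(z)+c\ge2g^Th+\tfrac12\bar t\theta-4\Lambda\kappa\bar t\,h^TSh .$$
Since $F(z)\le F(y^+)$, comparison with (3.7) shows that
$$\frac{2g^Th}{\kappa\bar t}+\frac{|g|^2}{(\kappa\bar t)^2}\le-\frac\theta{2\kappa}+4\Lambda\,h^TSh .$$
The left side is $|z-y^+|^2-|h|^2$. □

Call an orthonormal basis $b_1,\dots,b_n$ *adapted* to $S$ if the numbers $\lambda_l=b_l^TSb_l$ are nonincreasing and
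$$\Big\|S-\sum_l\lambda_lb_lb_l^T\Big\|\le\sigma^2 .$$
An ordered eigenbasis is adapted. The tolerance will let us use rational bases in Section 4. By (3.4), $\lambda_l\ge0$ and $\sum_l\lambda_l\le1$.

We now build a finite tree. Each node is a point of $\mathcal B$ together with an integer level. Put $r_j=2\kappa(1-\sigma^2/4)^j$, and let $T$ be the least integer with $r_T\le\delta$. The root is $\hat x$, at level $0$. At a node $y$ of level $j<T$, form (3.3) with $\theta=r_j^2/4$, choose an adapted basis, and consider the following moves.

(a) The points $y$ and $y^+$. These have weight $k=1$.

(b) For $1\le k\le\min\{n,\sigma^{-2}\}$, the points $y+\sigma r_j\sum_{l\le k}c_lb_l$, where the $c_l$ are integers with $\sum_l|c_l|\le2k$. These have weight $k$.

Round the coordinates of each such point to the nearest multiples of $\delta\sigma^2/(8n)$, and project the result orthogonally onto $\mathcal H$. If the new point lies in $\mathcal B$, it becomes a child at level $j+k$. Let $Y$ be the set of points at levels $\ge T$.

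**Lemma 3.2.** *Assume (3.1). The tree has $2^{O(\kappa\log^2\kappa)}$ nodes, and every minimizer is within distance $\delta$ of a point of $Y$.*

*Proof.* There are at most $2+2^k\binom{3k}k\le18^k$ moves of weight $k$. An integer $j$ can be written as an ordered sum of positive integers in at most $2^j$ ways. Hence level $j$ has at most $36^j$ nodes. All levels are below $T+\sigma^{-2}$, and
$$T+\sigma^{-2}=O\big(\sigma^{-2}\log(\kappa/\delta)\big)=O(\kappa\log^2\kappa).$$
This proves the first statement.

Fix a minimizer $z$. Call a node $y$ of level $j$ *good* if $|z-y|\le r_j$. The root is good by (3.2). It suffices to show that a good node $y$ of level $j<T$ has a good child. Write $r=r_j$ and $h=z-y$. We first find a move $y'$, of some weight $k$, with
$$|z-y'|^2\le r^2\big(1-\tfrac34k\sigma^2\big). \tag{3.9}$$
Let $p_k$ be the orthogonal projection of $h$ onto the span of $b_1,\dots,b_k$.

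*Case 1: $|p_k|^2\ge k\sigma^2r^2$ for some $k$.* Then $k\le\sigma^{-2}$. Shorten $p_k$ to a vector $p$ of length $\sigma r\sqrt k$. Round the coordinates of $p$ in the basis $b_1,\dots,b_k$ to the nearest multiples of $\sigma r$, obtaining $v=\sigma r\sum_{l\le k} c_lb_l$. Then $\sum_l|c_l|\le k+k/2$ and $|v-p|\le|p|/2$. In particular $p^Tv>0$, so $h^Tv=p_k^Tv\ge p^Tv$. Therefore
$$|h-v|^2\le|h|^2-|p|^2+|v-p|^2\le r^2-\tfrac34|p|^2,$$
and $y'=y+v$ satisfies (3.9).

*Case 2: $|p_k|^2<k\sigma^2r^2$ for all $k$.* Summation by parts, with $\lambda_{n+1}=0$, gives
$$h^TSh\le\sigma^2r^2+\sum_{k=1}^n(\lambda_k-\lambda_{k+1})|p_k|^2\le\sigma^2r^2\Big(1+\sum_k\lambda_k\Big)\le2\sigma^2r^2 .$$
If $|h|^2<r^2/2$, take $y'=y$. Otherwise Lemma 3.1 applies and gives
$$|z-y^+|^2\le r^2\Big(1-\frac1{8\kappa}+8\Lambda\sigma^2\Big)\le r^2(1-\Lambda\sigma^2),$$
so we take $y'=y^+$. In both situations (3.9) holds with $k=1$.

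By (3.9), $|z-y'|\le r(1-\frac38k\sigma^2)$. Rounding adds at most $\delta\sigma^2/8\le r\sigma^2/8$ to this distance, and projection onto $\mathcal H$ does not increase it. The resulting point is within $r(1-k\sigma^2/4)\le r_{j+k}$ of $z$. By (3.2) it lies in $\mathcal B$, so it is a good child. □

We turn to the neighborhood of a fixed $y\in\mathcal B$. Form (3.3) with $\theta=0$ and choose an adapted basis. Define
$$V_y=\operatorname{span}\big(\{g\}\cup\{\Pi b_l:\ l\le\min(n,4\kappa)\}\big)\subseteq x^\perp .$$
Thus $\dim V_y\le4\kappa+1$. Let $W$ be the orthogonal complement of $V_y$ in $x^\perp$, and put
$$G(h)=\frac1m\sum_i\log\big(1+2a_i^Th+t_ih^TA_ih\big),\qquad H=\nabla^2G(0).$$
By (3.6), $G(h)=F(y+h)-F(y)$ for $h\in x^\perp$.

For $w\in W$ we have $b_l^Tw=0$ whenever $l\le\min(n,4\kappa)$. Since $\lambda_l\le 1/l$, it follows that
$$w^TSw\le\Big(\frac1{4\kappa}+\sigma^2\Big)|w|^2\le\frac3{8\kappa}|w|^2 .$$
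Moreover
$$H=\frac2m\sum_it_iA_i-4\kappa\bar t\,S\succeq2\bar t\,(I-2\kappa S).$$
Hence $w^THw\ge\bar t|w|^2/2\ge|w|^2/K$ on $W$. If the columns of $Z$ form a basis of $W$, the matrix
$$J=Z(Z^THZ)^{-1}Z^T\qquad(J=0\text{ if }W=\{0\})$$
is therefore well defined. It has range $W$, vanishes on $W^\perp$, and satisfies $\|J\|\le K$ and $JHw=w$ for $w\in W$.

Define homogeneous polynomials of degree $k$ in $v\in V_y$ by
$$\begin{aligned}
h_1&=v-JHv,\\
h_k&=-J\,[\nabla G(h_1+\dots+h_{k-1})]_k &&(k\ge2),\\
\Phi_{y,k}&=[G(h_1+\dots+h_k)]_k &&(k\ge1).
\end{aligned} \tag{3.10}$$

**Lemma 3.3.** *Assume (3.1) and let $y\in\mathcal B$. For $v\in V_y$ with $|v|\le\delta$, we have $|\Phi_{y,k}(v)|\le2^{-k}$, the series $h(v)=\sum_kh_k(v)$ converges to a vector of $x^\perp$, and*
$$F(y+h(v))=F(y)+\sum_{k\ge1}\Phi_{y,k}(v). \tag{3.11}$$
*Every minimizer within distance $\delta$ of $y$ equals $y+h(v)$ for such a $v$.*

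*Proof.* For complex $h$ with $|h|\le1/(5\kappa)$, (3.4) gives
$$|2a_i^Th+t_ih^TA_ih|\le\tfrac25+\tfrac1{25}<\tfrac12 .$$
So $G$ is holomorphic near this ball, and $|G|\le1$ on it. Apply Cauchy's estimate along any two or three unit directions, with radius $1/(30\kappa)$ in each. For $|h|\le1/(10\kappa)$ this yields
$$\|\nabla^2G(h)\|\le K,\qquad \|\nabla^2G(h)-H\|\le K|h|. \tag{3.12}$$

Complexify $V_y$ and $W$, and put $b=1/(4K^2)$. For $v\in V_y$ with $|v|<2\delta$, consider the map
$$\Psi_v(w)=w-J\nabla G(v+w),\qquad w\in W,\quad |w|\le b .$$
Its derivative on $W$ is $-J(\nabla^2G(v+w)-H)$, which has norm at most $2bK^2=1/2$. Since $\nabla G(0)=2g\in V_y$, we have $J\nabla G(0)=0$, and so $|\Psi_v(0)|\le K^2|v|\le b/2$. Thus $\Psi_v$ is a contraction of the ball into itself.

Its unique fixed point $w(v)$ is the uniform limit of the iterates starting at $0$. Hence $w(v)$ is holomorphic in $v$, is real for real $v$, and satisfies $w(0)=0$.

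Put $h(v)=v+w(v)$. Then $J\nabla G(h(v))=0$. Comparing homogeneous parts, and using that $JH$ is the identity on $W$, shows that the Taylor terms of $h(v)$ and $G(h(v))$ are those in (3.10). This proves convergence and (3.11). For $|v|\le\delta$, the function $\lambda\mapsto G(h(\lambda v))$ is holomorphic and bounded by $1$ on $|\lambda|<2$. Therefore $|\Phi_{y,k}(v)|\le2^{-k}$.

Finally, let $z$ be a minimizer with $|z-y|\le\delta$. Write $z-y=v+w$ with $v\in V_y$ and $w\in W$, so that $|v|,|w|\le\delta\le b$. Stationarity makes $\nabla G(v+w)$ orthogonal to $W$. Thus $\Psi_v(w)=w$, and $w=w(v)$. □

The preceding lemmas combine to give our main result.

**Theorem 3.4.** *Let $m,n\ge1$, let $\kappa\ge2$ be an integer, and let $A_1,\dots,A_m$ and $x$ be scaled as in (3.1). Then, whether or not $f$ is convex,*
$$f^*(x)=\frac{2m-1}{2m}\ \max_{y\in Y}\ \max_{v\in V_y,\ |v|\le\delta}\left[2m\,f(y)\exp\Big(m\sum_{k\ge1}\Phi_{y,k}(v)\Big)\right]^{-\frac1{2m-1}}. \tag{3.13}$$
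*Here $Y$ has at most $2^{O(\kappa\log^2\kappa)}$ elements, $\dim V_y\le4\kappa+1$, and the $\Phi_{y,k}$ are given by (3.10). Truncating all the series after degree $D$ changes the logarithm of the right side by at most $2^{-D}$.*

*Proof.* By (3.11), each number $f(y)\exp(m\sum_k\Phi_{y,k}(v))$ is a value of $f$ on $\mathcal H$. By Lemmas 3.2 and 3.3, the least value of $f$ on $\mathcal H$ is among them. Now (2.1) gives (3.13). The truncation bound follows from $\sum_{k>D}2^{-k}=2^{-D}$ and $m\le2m-1$. □

## 4. Computation of the conjugate.

By the *evaluation problem* we mean the following task. The input consists of rational positive definite matrices $A_1,\dots,A_m$ and a rational $x\ne0$, of total bit length $N$, together with an integer $L\ge2$. The output is a rational approximation of $f^*(x)$ with relative error at most $2^{-L}$. Time is measured in bit operations.

We use the following case of a theorem of Renegar [10]. *Whether two polynomial inequalities in $d$ variables, of degree at most $D\ge2$ and with integer coefficients of at most $\tau\ge2$ bits, have a common real solution can be decided in time $D^{O(d)}\tau^{O(1)}$.*

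**Theorem 4.1.** *Let $\kappa=\max\{2,\kappa(A_1),\dots,\kappa(A_m)\}$. The evaluation problem can be solved deterministically in time*
$$2^{O(\kappa\log^2\kappa)}\,L^{O(\kappa)}\,N^{O(1)}. \tag{4.1}$$
*In particular, for every fixed bound on the condition numbers, it can be solved in time polynomial in $N$ and $L$.*

*Proof.* Using exact tests of positive semidefiniteness, scale each $A_i$ by a power of $2$ so that $1\le\lambda_{\min}(A_i)<2$. Scale $x$ similarly. Then (3.1) holds for a computable integer at most four times the original $\kappa$, and we rename this integer $\kappa$.

*Adapted bases.* For rational $S$, we find a rational adapted basis by Jacobi's method with rational rotations. Del Pia [2] proves a stronger statement, but a short argument suffices here.

While the off-diagonal Frobenius norm exceeds $\sigma^2$, the largest off-diagonal entry has modulus at least $\sigma^2/n$. In its coordinate plane, try the rotations through $2\arctan s$, with $s$ on a grid of mesh $\sigma^2/(20n)$ in $[-1,1]$. These rotations are rational. Since $\|S\|\le1$, the rotated entry is a $4$-Lipschitz function of $s$, and it has a zero in $[-1,1]$. So one of the rotations at least halves its modulus. This multiplies the squared off-diagonal norm by at most $1-n^{-2}$. Hence $O(n^2\log\kappa)$ rotations suffice, each with entries of $O(\log(n\kappa))$ bits.

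*The tree.* Because of the rounding, every node has bit length polynomial in $N$ and $\kappa$. So do the radii $r_j$. By Lemma 3.2, $Y$ can be listed in time $2^{O(\kappa\log^2\kappa)}N^{O(1)}$.

*The series.* Fix $y\in Y$ and put $d=\dim V_y$. If $d=0$ the series is zero, so assume $d\ge1$. Write $v=U\zeta$ with $\zeta\in R^d$, where the columns of $U$ form a rational basis of $V_y$ and have length at most $1$. Both $U$ and $J$ are obtained by rational linear algebra. Let $\Delta$ be a common denominator, of polynomial bit length, of $1/m$ and the entries of $U$, $J$, $a_i$ and $t_iA_i$.

Expanding $\nabla G$ in geometric series shows that $\Delta^{j+2}[\nabla G]_j$ has integer coefficients. We claim that $\Delta^{10k-5}h_k(U\zeta)$ has integer coefficients. For $k=1$ this follows from (3.10). For $k\ge2$, each term of $h_k$ arises from $J[\nabla G]_j$, for some $j\ge2$, by substituting $j$ earlier terms whose degrees sum to $k$. By induction, its denominator divides $\Delta$ raised to the power
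$$1+(j+2)+(10k-5j)\le10k-5 .$$
This proves the claim. In the same way, $k!\,\Delta^{10k}\Phi_{y,k}(U\zeta)$ has integer coefficients.

The proof of Lemma 3.3 shows that $h(U\zeta)$ and $G(h(U\zeta))$ are bounded by $1$ on the complex polydisc $|\zeta_l|\le\delta/d$. Their coefficients of degree $k$ therefore have modulus at most $(d/\delta)^k$.

Thus all coefficients up to degree $D=L+5$ have bit length polynomial in $N,\kappa,L$. Each step of (3.10) uses sums and products of at most $D+1$ truncated polynomials with coefficients of this size, so the intermediate numbers also have polynomial length. A truncated polynomial has at most $(D+1)^d$ monomials. Hence
$$P_y(\zeta)=\sum_{k\le D}\Phi_{y,k}(U\zeta)$$
is computed exactly in time $L^{O(\kappa)}N^{O(1)}$.

*The minimization.* We have $|P_y|\le1$ when $|U\zeta|\le\delta$. Bisection on $s$, with Renegar's test applied to
$$|U\zeta|^2\le\delta^2,\qquad P_y(\zeta)\le s,$$
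finds the minimum of $P_y$ on this set within $2^{-D}$, in time $L^{O(\kappa)}N^{O(1)}$. Add $F(y)$, computed within $2^{-D}$, and take the least result over $Y$. By Lemmas 3.2 and 3.3, this is within $3\cdot2^{-D}$ of $\mu$. It remains to undo the scaling and apply (2.1). The logarithms and exponentials needed here take polynomial time. □

**Remark 4.2.** Replacing $(A_i,x)$ by $(P^TA_iP,P^Tx)$, with $P$ nonsingular, leaves the value of the conjugate unchanged. Symmetric Gaussian elimination and diagonal scaling give a rational $P$ with $I\preceq P^TA_1P\preceq4I$. Hence (4.1) also holds with each $\kappa(A_i)$ replaced by $\kappa(A_1^{-1/2}A_iA_1^{-1/2})$. The convexity conditions of [7, 15] require such scaled condition numbers to lie below particular thresholds. For polynomial-time evaluation, any fixed bound is enough.

## 5. Sharpness of the dependence on the condition number.

The Exponential Time Hypothesis (ETH) asserts that, for some $c>0$, 3-SAT with $\nu$ variables cannot be decided in time $O(2^{c\nu})$. By Impagliazzo, Paturi and Zane [4], it implies that there is $c_0>0$ for which neither of the following can be decided in time $O(2^{c_0\nu})$: 3-SAT with $\nu$ variables and clauses in total, or 3-colorability of graphs with $\nu$ vertices.

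In this section $x=(1,0,\dots,0)^T$, so that $\mathcal H$ consists of the points $(1,u)$. We describe each $A_i$ by the quadratic polynomial $(1,u)^TA_i(1,u)$, which we call a *factor*. By Lemma 2.1, it suffices to prove lower bounds for approximating $\mu$.

**Theorem 5.1.** *With unrestricted condition numbers, the evaluation problem is NP-hard under polynomial-time Turing reductions, even for $L=O(\log N)$. Under ETH, it cannot be solved in time $2^{o(\kappa)}(2^LN)^{O(1)}$.*

*Proof.* Given a 3-SAT formula, represent truth values by $\pm1$ and negation by a change of sign. Add a variable $o$ whose value stands for "false". Replace each clause $a\vee b\vee c$ by the equations
$$a+b+e+e'=0,\qquad -e+c+o+e''=0,$$
with three new sign variables $e,e',e''$. These equations can be satisfied exactly when $a,b,c,o$ are not all equal. We obtain a system $Cs=0$, $s\in\{\pm1\}^\nu$, which is solvable exactly when the formula is satisfiable. Here $\nu$ is linear in the number of variables and clauses, and $C$ has at most $\nu$ rows. Thus $|Cu|^2\le16\nu|u|^2$.

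Let $\varepsilon=10^{-5}$ and $\rho=\rho(u)=\varepsilon(1+|u|^2/\nu)$ for $u\in R^\nu$. Consider the $m=2\nu+1$ factors
$$\rho+(1+u_j)^2,\quad \rho+(1-u_j)^2\quad(j=1,\dots,\nu),\qquad \rho+\eta|Cu|^2 .$$
We use two instances, $\eta=0$ and $\eta=\varepsilon/(16\nu^2)$, with minima $\mu_0$ and $\mu_1$. In both, the last factor lies between $\rho$ and $2\rho$, and all condition numbers are at most $3\nu/\varepsilon$. The two factors with index $j$ have product
$$P_j=D_j^2+4\rho,\qquad D_j=u_j^2-1+\rho .$$

Let $u$ be a minimizer of either instance. Comparison with $(1,\dots,1)$ gives $(4\rho)^\nu\rho\le(16\varepsilon)^\nu\,4\varepsilon$, so $\rho(u)\le4\varepsilon$.

Now replace $u_j$ by $1$. This multiplies $\rho$ by at most $1+1/\nu$, makes $P_j$ at most $40\varepsilon$, and multiplies the product of the other factors by at most $2(1+1/\nu)^{2\nu}<15$. Minimality forces $D_j^2\le P_j\le600\varepsilon$. Consequently
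$$|D_j|<0.08,\qquad \big||u_j|-1\big|<0.1\qquad(j=1,\dots,\nu). \tag{5.1}$$

For $\eta=0$, stationarity with respect to $u_j^2$ reads
$$\frac{2D_j}{D_j^2+4\rho}+\lambda=0,$$
where $\lambda$ is $\varepsilon/\nu$ times the sum of the reciprocals of all factors. Thus $0<\lambda\le3$, and every $D_j$ is a root of $\lambda D^2+2D+4\lambda\rho$. The two roots sum to at most $-2/3$, so (5.1) shows that all $D_j$ coincide. Hence all $|u_j|$ coincide, and every choice of signs gives a minimizer. If $Cs=0$ is solvable, it follows that $\mu_1=\mu_0$.

If it is not solvable, let $u$ minimize the second instance. Some row of $C$ has absolute value at least $2$ on the sign vector of $u$. By (5.1), $|Cu|\ge1$. Therefore
$$\mu_1\ge\mu_0+\frac1m\log\Big(1+\frac1{64\nu^2}\Big).$$
So two evaluations with $N=\nu^{O(1)}$, $L=O(\log\nu)$ and $\kappa=O(\nu)$ decide satisfiability. Both assertions follow. □

Theorem 5.1 concerns the first factor in (4.1). To treat the exponent for fixed $\kappa$, we need products with many minimizers in a fixed dimension. Rotational symmetry supplies them.

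For $u=(u_1,\dots,u_k)\in(R^2)^k$ and $e_\phi=(\cos\phi,\sin\phi)^T$, put
$$q(u)=10k+|u|^2,\qquad Q_{j,\phi}(u)=\frac{\varepsilon q(u)}k+(1-e_\phi^Tu_j)^2,$$
$$F_\infty(u)=\frac1{2\pi k}\sum_{j=1}^k\int_0^{2\pi}\log Q_{j,\phi}(u)\,d\phi .$$

**Lemma 5.2.** *There is a rational $\varepsilon\in(0,1/10]$, independent of $k$, such that every global minimizer of $F_\infty$ has $u_j\ne0$ for all $j$.*

*Proof.* When all $|u_j|=1$, the value of $F_\infty$ is
$$\frac1{2\pi}\int_0^{2\pi}\log\big(11\varepsilon+(1-\cos\phi)^2\big)\,d\phi .$$
As $\varepsilon\downarrow0$, this decreases to $-2\log2$. Choose $\varepsilon$ so that it is at most $-\log2$. Put $\rho=\varepsilon q(u)/k$. Since $F_\infty\ge\log\rho$, every global minimizer has $\rho\le1/2$.

Suppose that such a point has $u_j=0$, and give $u_j$ a small length $r$. With $\rho$ held fixed, Taylor expansion shows that $F_\infty$ changes by
$$\frac{(\rho-1)r^2}{2k(1+\rho)^2}+o(r^2)\le-\frac{r^2}{9k}+o(r^2).$$
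The accompanying increase of $\rho$ is by a factor of at most $1+r^2/(10k)$, which adds at most $r^2/(10k)$ to $F_\infty$. The total change is negative for small $r$, a contradiction. □

**Theorem 5.3.** *Assume ETH. There is a constant $c_1>0$ such that, for every sufficiently large fixed $\kappa$, the evaluation problem restricted to condition numbers at most $\kappa$ cannot be solved in time $O((N+L)^{c_1\kappa})$. The implied constant is allowed to depend on $\kappa$.*

*Proof.* Take $\varepsilon$ from Lemma 5.2 and put $k=\lfloor\varepsilon\kappa/4\rfloor\ge2$. In this proof, implied constants may depend on $k$, but $\mathrm{poly}(M)$ means $O(M^{C})$ with an absolute exponent $C$.

Put $w=w(u)=u/q(u)$, so that $|w|\le1$. By Lemma 5.2 and coercivity, there are rational $c\in(0,1)$ and $\gamma>0$, depending only on $k$, such that
$$F_\infty(u)\le\min F_\infty+\gamma\quad\Longrightarrow\quad |w_j(u)|\ge c\ \text{ for all }j. \tag{5.2}$$

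*Step 1: encoding a graph.* We use the standard grouping of vertices; see [8]. Given a graph on $\nu$ vertices, add isolated vertices if necessary and split it into $k$ groups of size $\lceil\nu/k\rceil$. Number the assignments of three colors to a group by $0,\dots,M-1$, where $M=3^{\lceil\nu/k\rceil}$. For $j<l$, let $E_{jl}$ consist of the pairs of assignments that properly color the subgraph on groups $j$ and $l$. The graph is 3-colorable exactly when there are $a_1,\dots,a_k$ with $(a_j,a_l)\in E_{jl}$ for all $j<l$.

The plane sectors
$$Z_a=\{re_\phi:\ c\le r\le1,\ \ 2a\pi/M\le\phi\le(2a+1)\pi/M\},\qquad 0\le a<M,$$
are at mutual distance at least $2c\sin(\pi/(2M))\ge2c/M$. Define
$$\chi(w)=\sum_{j<l}\min\Big\{1,\ \frac Mc\operatorname{dist}\Big((w_j,w_l),\bigcup_{(a,b)\in E_{jl}}Z_a\times Z_b\Big)\Big\}.$$
A proper coloring $(a_j)$ gives $\chi=0$ on $Z_{a_1}\times\dots\times Z_{a_k}$. Conversely, if $\chi(w)<1$, each $w_j$ is at distance less than $c/M$ from a unique sector, and the labels of these sectors form a proper coloring. So $\chi\ge1$ everywhere if the graph is not 3-colorable.

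*Step 2: approximation by reciprocals.* Each summand of $\chi$ is $(M/c)$-Lipschitz on $[-1,1]^4$. Its Bernstein polynomial of degree $D$ in each variable approximates it within $2M/(c\sqrt D)$. Take a suitable $D=O(M^2)$ and compute the sampled values to sufficient constant accuracy. In time $\mathrm{poly}(M)$ we obtain a rational polynomial within $1/16$ of $\chi$ on $|w|\le1$. Each of its monomials $w^\beta$ involves at most two blocks and has total degree $|\beta|\le4D$.

We recover monomials by finite differences, as in the theory of ridge functions [6]. We have
$$\partial_\xi^\beta\frac1{1+\xi^Tw}=\frac{(-1)^{|\beta|}|\beta|!\;w^\beta}{(1+\xi^Tw)^{|\beta|+1}} .$$
The forward difference quotient of order $\beta$ at $\xi=0$, with step $\tau$, is an average of this derivative over points with $|\xi|\le4D\tau$. After division by $(-1)^{|\beta|}|\beta|!$, it equals $w^\beta+O(D^2\tau)$ when $D^2\tau$ is small. It uses at most $(D+1)^4$ values of $\xi$.

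Choosing $\tau=2^{-\mathrm{poly}(M)}$, we thus compute, in time $\mathrm{poly}(M)$, rational numbers $\omega_1,\dots,\omega_\ell$ and vectors $\xi_1,\dots,\xi_\ell$ such that
$$\Big|\sum_{i=1}^\ell\frac{\omega_i}{1+\xi_i^Tw}-\chi(w)\Big|\le\frac18\qquad(|w|\le1). \tag{5.3}$$
Here $1\le\ell\le\mathrm{poly}(M)$, $|\xi_i|\le1/2$, and the support of each $\xi_i$ is contained in two blocks.

*Step 3: a symmetric product.* For each $i$, rotate the two blocks of $\xi_i$ independently through all multiples of $\pi/M$. For each of the $4M^2$ resulting vectors $\xi$, counted with multiplicity, take the factor $q(u)+\xi^Tu$. Also take $\ell M^2$ copies of $Q_{j,\phi}$, for every $j$ and every multiple $\phi\in[0,2\pi)$ of $\pi/M$. Let $m$ be the number of factors, and let $F_0$ be the mean of their logarithms.

The function $F_0$ is invariant under independent rotations of the blocks through multiples of $\pi/M$. The factors of the first kind make up a fraction $O(1/M)$ of all factors, and they lie between $q/2$ and $3q/2$. The function $\log(Q_{j,\phi}/q)$ and its derivative in $\phi$ are bounded uniformly in $u$. Comparing Riemann sums with integrals gives
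$$\sup_u|F_0(u)-F_\infty(u)|=O(1/M).$$
For large $M$, (5.2) shows that a minimizer of $F_0$ has all $|w_j|\ge c$. By invariance, for every choice of labels $a_1,\dots,a_k$ there is a minimizer of $F_0$ with $w\in Z_{a_1}\times\dots\times Z_{a_k}$.

*Step 4: a perturbed product.* Put $\eta=1/(32(1+\sum_i\omega_i^2))$, so that $|\eta\omega_i|\le1/64$. For each $i$, replace one copy of $q+\xi_i^Tu$ by $(1+\eta\omega_i)q+\xi_i^Tu$. Let $F_1$ be the new mean of logarithms. Then
$$m(F_1-F_0)=\sum_i\log\Big(1+\frac{\eta\omega_i}{1+\xi_i^Tw}\Big).$$
Since $|\log(1+s)-s|\le s^2$ for $|s|\le1/2$, linearizing the logarithms causes an error of at most $4\eta^2\sum_i\omega_i^2\le\eta/8$. With (5.3), this gives
$$\big|m(F_1(u)-F_0(u))-\eta\chi(w(u))\big|\le\eta/4\qquad\text{for all }u .$$
By Steps 1 and 3, $\min F_1-\min F_0$ is at most $\eta/(4m)$ if the graph is 3-colorable, and at least $3\eta/(4m)$ otherwise.

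The matrices of the $Q_{j,\phi}$ have eigenvalues in $[\varepsilon/k,3]$. Those of the other factors have eigenvalues in $[1/2,11k]$. Rounding all entries to $\mathrm{poly}(M)$ bits therefore keeps the condition numbers at most $4k/\varepsilon\le\kappa$, and changes $F_0$ and $F_1$ uniformly by at most $\eta/(100m)$.

Thus two evaluations decide 3-colorability. Their values of $N+L$, and the time needed to construct them, are $O(M^{C})$ for an absolute $C$. An algorithm with running time $O((N+L)^p)$, $p\ge1$, would decide 3-colorability in time $O(3^{Cp\nu/k})$. Under ETH this requires $p>c_0k/(C\log_23)$. Since $k=\lfloor\varepsilon\kappa/4\rfloor$, the theorem follows. □

## Conclusions.

For any number of positive-definite quadratic forms whose condition numbers are at most an integer $\kappa\ge2$, the conjugate of the product reduces to $2^{O(\kappa\log^2\kappa)}$ problems in at most $4\kappa+1$ parameters, with no convexity assumption (Theorem 3.4). For rational data and fixed $\kappa$, it can be evaluated in time polynomial in the input length and the number of required digits (Theorem 4.1). Under ETH, the best possible degree of that polynomial is $\Theta(\kappa)$ (Theorem 5.3).

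Our constants are large, and we make no claim of practical efficiency. We also leave open whether the factor $\log^2\kappa$ in (4.1) can be removed. By Theorem 5.1, ETH rules out any further reduction in the order of that exponent.
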